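# On the Batch Size at which Plug-in Velocities Replace a Teacher: A Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step diffusion models trained from scratch are supervised by a noisy conditional velocity, while distilled models use the marginal velocity of a teacher. The plug-in velocity tries to close this gap by averaging over a mini-batch of size $B$. We determine how large $B$ must be in the worst case. Consider the population solution of squared-loss consistency training, for data in the ball of radius $\sqrt d$ in $\mathbb R^d$, on a sufficiently fine time grid of polynomial size. Fix the accuracy $\delta\sqrt d$ with $\delta=d^{-a}$, $a>0$, and let $B=\delta^{-\beta d}$. If $\beta>1$, the fraction of inaccurate samples tends to zero for every distribution, as it does with an exact teacher. If $\beta<1$, it tends to one for some distribution. The threshold exponent is thus that of the covering number of the ball. We also prove that the plug-in velocity has the least variance among all mini-batch targets that are unbiased for every distribution. For non-atomic data, the variance that it removes, integrated over time with an explicit weight, is exactly $\log B$.

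## 1 Introduction

Shortcut models generate a sample in one network evaluation by learning the flow map of a diffusion model (Song et al., 2023; Frans et al., 2025; Geng et al., 2025). Lin et al. (2025) placed them in a common framework, in which a one-step prediction is regressed on a two-step target. They attributed the advantage of distillation to the variance of the conditional velocity in the first of these steps. Their remedy is the *plug-in velocity*, the marginal velocity of the empirical distribution of the mini-batch. Versions of this estimator also appear in Xu et al. (2023), Bertrand et al. (2025) and Yang et al. (2026). The question behind it is whether a mini-batch can do the work of a teacher.

Existing analyses concern the estimator at one noise level. Yang et al. (2026) prove that it is unbiased and that its variance is asymptotically of order $1/B$, with a constant that involves a likelihood ratio. Such weights are known to degenerate in high dimension (Chatterjee & Diaconis, 2018; Biroli et al., 2024; Bertrand et al., 2025). Neither fact determines the quality of the learned generator, because a fine time grid also averages out target noise. Indeed, Li, Huang & Wei (2024) bound the Wasserstein-1 error of exactly optimized consistency training with $N$ levels and $B=1$ by $\widetilde O(L_f^3d^{5/2}/N)$, provided that all exact flow maps are $L_f$-Lipschitz. One could hope that a polynomial batch removes the need for this assumption.

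We first *identify the best unbiased mini-batch target and compute its gain*. The plug-in velocity is optimal, and its weighted total variance reduction is at most $\log B$ in every dimension (Theorem 3.1).

Secondly, we *bound the continuous-time training loss from below*. With any unbiased target, the loss is at least the expected squared Wasserstein distance between the generator and a single batch (Theorem 3.2).

Our main contribution is *a worst-case threshold for the generator itself* (Theorem 3.3). On fine polynomial grids, the population solution of squared-loss training with plug-in velocities is $\delta\sqrt d$-accurate for all data in the ball once $B\ge(50/\delta)^d$. For some distribution, almost all of its samples are inaccurate whenever $B\le(\delta\,\mathrm{polylog}(d/\delta))^{-d}$.

## 2 Expressing Mini-batch Targets through Shortcut Models

### 2.1 Flow paths and targets

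**Flow paths.** The data law $\mu$ is supported in the ball of radius $\sqrt d$ in $\mathbb R^d$. We use the linear path $x_t=(1-t)x_0+t\varepsilon$, where $\varepsilon$ has the standard Gaussian density $\gamma$. Put
$$u=\frac{1-t}{t},\qquad z_u=\frac{x_t}{t}=ux_0+\varepsilon .$$
We write $\mu_u$ for the law and the density of $z_u$, and $m_u(z)$, $C_u(z)$ for the mean and covariance of $x_0$ given $z_u=z$. The marginal velocity is $(x_t-m_u)/t$ and the conditional velocity is $(x_t-x_0)/t$.

**Mini-batch targets.** A batch consists of $x^1=x_0$ and $B-1$ further independent samples from $\mu$. Its empirical law is $\hat\mu$. A *target* is a possibly randomized function $T(u,z;x^1,\dots,x^B)$, with velocity $v^T=(x_t-T)/t$. It is *unbiased* if $\mathbb E[T\mid z_u=z]=m_u(z)$ for all $u$, $z$ and $\mu$. The plug-in target is
$$\hat m_u(z)=\frac{\sum_i\gamma(z-ux^i)\,x^i}{\sum_i\gamma(z-ux^i)} .$$
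It equals $x_0$ when $B=1$. By $B=\infty$ we mean the exact teacher, $\hat m=m$.

### 2.2 Learning with plug-in targets

**Population solution.** Fix a grid $0=u_0<\dots<u_N=U$ with steps $h_k=u_{k+1}-u_k$. In our coordinates, the DDIM step with the plug-in velocity is $z\mapsto z+h_k\hat m_{u_k}(z)$. With squared loss, a stop-gradient target, and unlimited data and capacity, consistency training has the solution
$$f_N(z)=z/U,\qquad f_k(z)=\mathbb E\big[f_{k+1}(z+h_k\hat m_{u_k}(z))\mid z_{u_k}=z\big].$$
Equivalently, the one-step generator is
$$f_0(z)=\mathbb E[Z_N/U\mid Z_0=z],\qquad Z_{k+1}=Z_k+h_k\hat m_{u_k}(Z_k),\qquad Z_0\sim\gamma. \tag{1}$$
Each step of this Markov chain draws $x^1$ from the posterior given $Z_k$ and the other samples from $\mu$.

**Accuracy.** The fraction of inaccurate samples is
$$\mathrm{Fail}_\delta=\inf\ \mathbb P\big(|f_0(\varepsilon)-x_0|>\delta\sqrt d\big),$$
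where the infimum is over all couplings of $\varepsilon\sim\gamma$ and $x_0\sim\mu$. A grid is *fine* if $U\ge8/\delta$ and $h_k\le(dU)^{-3}$ for all $k$. Fine grids exist with $N$ polynomial in $d/\delta$, and every fine grid has $N\ge dU$.

## 3 Elucidating the Role of the Batch Size

***Q.1: How much variance can a mini-batch remove?***

Let $\sigma_B^2(t)=\mathbb E|\hat m_u-m_u|^2/t^2$ be the variance of the plug-in velocity.

**Theorem 3.1 (Optimality and exact gain).**

(a) The plug-in target is unbiased. For every unbiased $T$, every vector field $a(z)$ and every matrix field $A(z)$,
$$\mathbb E|a+AT|^2=\mathbb E|a+A\hat m_u|^2+\mathbb E|A(T-\hat m_u)|^2 .$$

(b) With $H$ the Shannon entropy,
$$\int_0^1\frac{1-t}{t}\big(\sigma_1^2(t)-\sigma_B^2(t)\big)\,dt=\mathbb E H(\hat\mu)\le\log B .$$
Equality holds if $\mu$ has no atoms.

The proof is in Appendix B.1. Taking $A$ to be the network Jacobian shows that the plug-in velocity also minimizes the noise in the Jacobian–vector product of continuous-time models. The ceiling in (b) has the same origin as the $\log B$ ceiling of contrastive information estimates (van den Oord et al., 2018).

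***Q.2: When can the continuous-time loss be small?***

Let $f(x,t)$ be continuous, $C^1$ for $t>0$, and satisfy $f(x,0)=x$. Let $p^f$ be the law of $f(\varepsilon,1)$, and define
$$\mathcal L_T(f)=\int_0^1\mathbb E\,|\partial_tf(x_t,t)+\nabla f(x_t,t)\,v^T|^2\,dt .$$

**Theorem 3.2 (Loss floor).** For every unbiased $T$, we have $\mathcal L_T(f)\ge\mathbb E\,W_2^2(\hat\mu,p^f)$. If $\mu$ is uniform on the ball and $\mathcal L_T(f)\le\delta^2d$, then $B\ge(4\delta)^{-d}$.

The proof is in Appendix B.2. For such data, a bound of the form $W_2^2\le C\mathcal L_T$ can certify high accuracy only with an exponentially large batch.

***Q.3: When does the batch replace the teacher?***

A noisy target need not give a bad generator. For Gaussian data, every $f_k$ is affine and does not depend on $B$. The worst case is nevertheless governed by the same scale $\delta^{-d}$.

**Theorem 3.3 (Batch-size threshold).** There are absolute constants $C_0,C$ such that the following holds for all large $d$. Let $\delta\le1/100$, and let $N$ satisfy $L:=(\log N)^{C_0}\le d$.

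(a) If $(50/\delta)^d\le B\le\infty$, then for every $\mu$ and every fine grid with $N$ steps,
$$\mathrm{Fail}_\delta\le C\log(1/\delta)/\sqrt d .$$

(b) There is a $\mu$, depending only on $(d,\delta,N)$, such that for every fine grid with $N$ steps and every $B\le\big(1+(L\delta)^{-2}\big)^{d/2}$,
$$\mathrm{Fail}_\delta\ge1-C/\log N .$$

**Corollary 3.4.** Fix $a,\beta>0$. Let $\delta=d^{-a}$ and $B=\lceil\delta^{-\beta d}\rceil$, and use fine grids with $N\le\exp(d^{o(1)})$. As $d\to\infty$, $\sup_\mu\mathrm{Fail}_\delta$ tends to $1$ if $\beta<1$ and to $0$ if $\beta>1$.

The corollary follows because $L=d^{o(1)}$. For constant $\delta$ and polynomial $N$, the theorem places the critical value of $\log B$ between $d/\mathrm{polylog}\,d$ and $O(d)$.

*Sketch of proof.* For (a), the target error is $e^{-\Omega(d)}$, while a typical trajectory amplifies errors by only $\exp(O(\sqrt d\log(1/\delta)))$. The details are in Appendix B.3.

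For (b), the data have three blocks.

- A Gaussian *padding* block identifies $x^1$ within the batch, after which the plug-in velocity is essentially the conditional one.
- A small *core* block then amplifies the target noise, however the grid is arranged.
- A *code* block assigns almost orthogonal vectors to different outcomes of the core, so the expectation in (1) nearly vanishes on it.

The details are in Appendix C.

## 4 Conclusion

The plug-in velocity is the best unbiased target that can be built from an independent mini-batch, and its total gain is logarithmic in the batch size. In squared-loss consistency training on fine polynomial grids, at inverse-polynomial accuracy, it matches the worst-case guarantee of a teacher only when $\log B$ reaches the metric entropy of the ball, to first order. Limitations are discussed in Appendix D.

---

# Appendix

## A Background on the Flow

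Let $Q$ be a mixture of Gaussians with bounded means and covariances, point masses included. Define $Q_u$, $m_u$ and $C_u$ as in Section 2. Differentiating Bayes' formula gives
$$u\,m_u=z+\nabla\log Q_u,\qquad\nabla m_u=uC_u\succeq0 .$$
The probability flow is $\dot z=m_u(z)$, and it transports the laws $Q_u$. The *defect* of a curve $\zeta$ is $\int|\dot\zeta_u-m_u(\zeta_u)|\,du$. Since $m_u$ is monotone, any two curves satisfy
$$|\zeta_a-\zeta'_a|\le|\zeta_b-\zeta'_b|+\text{(sum of their defects)}\qquad(a\le b). \tag{2}$$

If $Q$ is supported in the ball of radius $R$, then
$$|m_u|\le R,\quad\operatorname{tr}C_u\le R^2,\quad\|\nabla^2m_u\|\le8u^2R^3,\quad|\partial_um_u|\le R^2(|z|+uR).$$
Moreover, the posteriors at $z$ and $z'$ are within $uR|z-z'|$ in total variation (TV).

The next lemma is a pointwise form of the density-ratio method of Li, Wei, Chi & Chen (2024).

**Lemma A.1.** On a fine grid, for every $B\le\infty$, the density of $Z_k$ is at most $e^{1/d}\mu_{u_k}$.

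*Proof.* Let $Q$ be supported in the ball of radius $\sqrt d$. The map $\Phi(z)=z+hm_u(z)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. By Jensen's inequality,
$$\frac{Q_{u+h}(\Phi(z))}{Q_u(z)}=\mathbb E\Big[e^{-h\langle z-ux,\,m_u-x\rangle-h^2|m_u-x|^2/2}\,\Big|\,z\Big]\ge e^{-(hu+h^2/2)\operatorname{tr}C_u}.$$
Also $\log\det\nabla\Phi\ge hu\operatorname{tr}C_u-h^2u^2d^2/2$. Hence $\Phi_\#Q_u\le e^{h^2U^2d^2}Q_{u+h}$.

If $Z_k\sim\mu_{u_k}$, then given $\hat\mu$ we have $Z_k\sim\hat\mu_{u_k}$, and the step is $\Phi$ for $Q=\hat\mu$. Averaging over $\hat\mu$ shows that one step maps $\mu_{u_k}$ to at most $e^{h_k^2U^2d^2}\mu_{u_{k+1}}$. For $B=\infty$, take $Q=\mu$. Finally, $\sum_kh_k^2U^2d^2\le1/d$. ∎

## B Proofs of Theorems 3.1, 3.2 and 3.3(a)

### B.1 Proof of Theorem 3.1

Given $z_u=z$ and the unordered batch, an ordering $\pi$ has probability proportional to $\gamma(z-ux^{\pi(1)})$. Thus $\hat m_u=\mathbb E[x^1\mid z_u,\hat\mu]$, which is unbiased.

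Now let $T$ be unbiased, and let $\bar T$ be its mean over any internal randomness. We use the symmetrization argument of Halmos (1946). Unbiasedness says that
$$\int(\bar T-x^1)\,\gamma(z-ux^1)\,d\mu^{\otimes B}=0\quad\text{for all }\mu .$$
If $\mu$ has weights $p_1,\dots,p_B$ at fixed points, the left side is a homogeneous polynomial in the weights. It vanishes on the simplex, so its coefficient of $p_1\cdots p_B$ is zero:
$$\sum_\pi\big(\bar T(u,z;x^{\pi(1)},\dots,x^{\pi(B)})-x^{\pi(1)}\big)\gamma(z-ux^{\pi(1)})=0 .$$
Therefore $\mathbb E[T\mid z_u,\hat\mu]=\hat m_u$, and (a) follows by orthogonality.

Taking $T=x^1$ in (a) gives $t^2(\sigma_1^2-\sigma_B^2)=\mathbb E|x^1-\hat m_u|^2$. Given $\hat\mu$, the right side is the minimum mean-square error for the prior $\hat\mu$. The identity of Guo et al. (2005) states that $\frac{d}{du}I(x;ux+\varepsilon)$ equals $u$ times this error. For a finitely supported prior, the information increases from $0$ to the entropy. Hence
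$$\int_0^\infty u\,\mathbb E|x^1-\hat m_u|^2\,du=\mathbb EH(\hat\mu).$$
Substituting $u=(1-t)/t$ proves (b). ∎

### B.2 Proof of Theorem 3.2

By Theorem 3.1(a), we may take $T=\hat m$. Given $\hat\mu$, the velocity $v^T$ is the marginal velocity of $\hat\mu$. The expression inside the norm in $\mathcal L_T$ is then the derivative of $f(x_t,t)$ along the flow of $\hat\mu$. By Cauchy–Schwarz, the conditional loss is at least $\mathbb E|f(x_1,1)-f(x_s,s)|^2$ along this flow. As $s\to0$, the law of $f(x_s,s)$ tends weakly to $\hat\mu$. Lower semicontinuity of $W_2$ gives the first claim.

If the loss is at most $\delta^2d$, convexity gives $W_2^2(\mu,p^f)\le\delta^2d$. Therefore $\mathbb EW_2^2(\hat\mu,\mu)\le4\delta^2d$. For uniform $\mu$, the points within $s\sqrt d$ of the batch have mass at most $Bs^d$. Thus
$$W_2^2(\hat\mu,\mu)\ge d\int_0^{B^{-1/d}}2s(1-Bs^d)\,ds\ge dB^{-2/d}/3 ,$$
which gives the second claim. ∎

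### B.3 Proof of Theorem 3.3(a)

Let $U_0=u_{k_0}$ be the first grid point that is at least $8/\delta$. Then $U_0\le9/\delta$ and $\log U_0\le\log N=o(d)$.

**Step 1. The target error.** Put $w(x)=\gamma(z-ux)/\mu_u(z)$. Let $\mathbb E_0$ denote expectation when $z\sim\mu_u$ is independent of the batch. The true law of $(z,\hat\mu)$ has density $B^{-1}\sum_iw(x^i)$ with respect to this one. Hence
$$\mathbb E|\hat m_u-m_u|=\mathbb E_0\Big|\frac1B\sum_iw(x^i)(x^i-m_u)\Big|\le\big(4d\,\mathbb E_0w^2/B\big)^{1/2},$$
because the summands are independent and centered given $z$. The inequality $|z|^2\le(1+u^2)(d+|z-ux|^2)$ gives
$$\mathbb E_0w^2\le\int\sup_{|x|\le\sqrt d}\gamma(z-ux)\,dz\le\big(e(1+u^2)\big)^{d/2}.$$
So $\mathbb E|\hat m_u-m_u|\le2\sqrt d\,e^{-d/2}$ for $u\le U_0$.

**Step 2. The amplification.** As in Crippa & De Lellis (2008), we bound the logarithm of the amplification using only the marginals. Let
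$$e_k=\mathbb E\operatorname{tr}C_{u_k}(z_{u_k})\le d\min(1,u_k^{-2}),\qquad g_k=u_{k+1}^2-u_k^2\in[2u_kh_k,\,1/d].$$
Observing $z_{u_{k+1}}$ is statistically equivalent to observing $z_{u_k}$ together with $\sqrt{g_k}\,x_0+\varepsilon'$, for an independent $\varepsilon'$. Using the second observation linearly yields
$$e_k-e_{k+1}\ge\mathbb E\operatorname{tr}\big[g_kC_{u_k}^2(I+g_kC_{u_k})^{-1}\big]\ge\tfrac12g_k\,\mathbb E\|C_{u_k}\|^2 .$$
By Cauchy–Schwarz, $\sum u_kh_k\mathbb E\|C_{u_k}\|\le\sqrt{2d}$, both over $u_k<1$ and over each range $u_k\in[v,2v)$ with $v\ge1$.

Let $\bar Z$ be the deterministic chain with $B=\infty$ and $\bar Z_0=Z_0$. Call $Z_0$ *good* if
$$\sum_{k<k_0}u_kh_k\|C_{u_k}(\bar Z_k)\|\le d/8 .$$
By Lemma A.1 and Markov's inequality, $Z_0$ is good with probability at least $1-C\log(1/\delta)/\sqrt d$.

**Step 3. Conclusion.** The distance $D_k=|Z_k-\bar Z_k|$ satisfies
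$$D_{k+1}\le\big(1+u_kh_k\|C_{u_k}(\bar Z_k)\|+4h_ku_k^2d^{3/2}D_k\big)D_k+h_k|\hat m_{u_k}-m_{u_k}|(Z_k).$$
By Step 1 and Lemma A.1, the last terms sum to at most $e^{-d/4}$ over $k<k_0$, except with probability $e^{-\Omega(d)}$. When they do and $Z_0$ is good, induction gives $D_{k_0}\le e^{1-d/8}$. In every case $D_{k_0}\le2U_0\sqrt d$.

After $k_0$, the increments of $Z_k/u_k$ are $(u_{k+1}^{-1}-u_k^{-1})(Z_k-u_k\hat m_{u_k})$. Under the exact marginal, the second factor is $\mathbb E[\varepsilon\mid z,\hat\mu]$. By Jensen's inequality and Lemma A.1, the excess of its norm over $2\sqrt d$ has mean $e^{-\Omega(d)}$. Taking conditional expectations given $Z_0$,
$$\mathbb E\Big[\big(|f_0(Z_0)-\bar Z_{k_0}/U_0|-2\sqrt d/U_0\big)_+;\ Z_0\text{ good}\Big]\le e^{-\Omega(d)} .$$
The law of $\bar Z_{k_0}/U_0$ is within $1/d$ in TV of that of $x_0+\varepsilon/U_0$. Also $|\varepsilon|\le2\sqrt d$ except with probability $e^{-\Omega(d)}$. Since $4/U_0\le\delta/2$, the claim follows. ∎

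## C Proof of Theorem 3.3(b)

### C.1 Conventions and lemmas used for the proof

Let $n$ be a large integer and $\ell=\lfloor\sqrt n\rfloor$. We use the following conventions, in which all constants are absolute.

- The symbol $\mathrm{poly}$ denotes a quantity bounded by $n^C$.
- A quantity is *negligible* if it is at most $e^{-cn^2}$. Two laws are *close* if their TV distance is negligible.
- An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.
- A *prior* is a Gaussian mixture whose dimension, means and covariances are bounded by $\mathrm{poly}$.
- Two priors $Q,Q'$ are *indistinguishable at $u$* if $Q_u$ and $Q'_u$ are close.

By adding noise, indistinguishability persists at smaller $u$. Likewise, a label that can be decoded from $z_u$ w.o.p. can be decoded at larger $u$.

The first lemma contains standard soft-covering and decoding bounds (compare Han & Verdú, 1993).

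**Lemma C.1 (Random codes).** Let $c_1,\dots,c_M,g$ be independent standard Gaussian vectors in $\mathbb R^k$, with $k\ge n^{10}$ and $\log M\le k$. Let $J$ be a uniform index and $y=\rho c_J+\sqrt{1-\rho^2}\,g$. Put
$$I(\rho)=-\tfrac k2\log(1-\rho^2),\qquad\Gamma=n^2\sqrt k,\qquad S(y,c)=-k\log\sin\angle(y,c).$$

(a) If $I(\rho)\le\log M-\Gamma$, the expected TV distance between $\gamma$ and the law of $y$ given the codebook is negligible.

(b) W.o.p. $|S(y,c_J)-I(\rho)|\le\Gamma$. For a standard Gaussian $c$ independent of a vector $y'\neq0$, we have $\mathbb P(S(y',c)\ge\log M+\Gamma)\le e^{-\Gamma/2}/M$.

*Proof.* The likelihood ratio of $y$ given $c_J$ against $\gamma$ has logarithm $I(\rho)+(|y|^2-|g|^2)/2$, and both squared norms are $\chi_k^2$. In case (a), the ratio is therefore at most $Me^{-\Gamma/2}$ w.o.p. Split each of the $M$ ratios at this level. The average of the upper parts has negligible mean. The average of the lower parts has mean variance at most $e^{-\Gamma/2}$. This proves (a).

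For (b), $\sin^2\angle(y,c_J)=(1-\rho^2)|g_\perp|^2/|y|^2$, where $g_\perp$ is the part of $g$ orthogonal to $c_J$. Chi-square concentration gives the first claim. The second follows from the spherical cap bound $\mathbb P(|\cos\angle|\ge r)\le(1-r^2)^{(k-1)/2}$. ∎

**Lemma C.2.** Given a random label $\omega$, let $z\sim Q^\omega_u$, where $Q^\omega$ is a prior and $u\le1$. Suppose that $\|\nabla^2G_\omega(z)\|\le\mathrm{poly}\cdot(1+|z|)^2$ everywhere. If $|G_\omega(z)|$ is negligible w.o.p., then so is $|\nabla G_\omega(z)|$.

*Proof.* Let $\eta$ be negligible with $\mathbb P(|G_\omega(z)|>\eta)\le\eta$. Shifting $z$ by $\sqrt\eta$ in one coordinate changes its conditional law by at most $\sqrt\eta$ in TV. So w.o.p. $|G_\omega|\le\eta$ at $z$ and at all these shifts. Taylor's formula then bounds each partial derivative by $\mathrm{poly}\cdot\sqrt\eta$. ∎

### C.2 One stretching stage

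Set
$$p=n^{104},\qquad\kappa_j=1-j/n,\qquad a_j=(3-j/n)^{-1/2}.$$
We also use $a_j$ for half-integers $j$. Stage $j\in\{1,\dots,n\}$ occupies $u\in[a_{j-1},a_j]$.

**Lemma C.3.** Fix $j$ and write $\kappa=\kappa_{j-1}$. There are priors $A,A'$ on $\mathbb R^p$ with the following properties.

(i) $A$ and $\mathcal N(0,\kappa I)$ are indistinguishable at $a_{j-1}$. The priors $A'$ and $A$ are indistinguishable at $a_{j-1/2}$.

(ii) $A'$ is a finite mixture of Gaussians with covariance $\kappa_jI$. Its component can be decoded at $a_j$ w.o.p.

(iii) In the coordinates $y=z/\sqrt{1+u^2\kappa}$, let $\Psi$ be the flow map of $A$ from $a_{j-1/2}$ back to $a_{j-1}$. Then $\|\nabla^2\Psi\|\le\mathrm{poly}$ on $\{|y|\le p\}$. With probability $1-O(n^{-2})$ under the law at $a_{j-1/2}$, the least singular value of $\nabla\Psi$ is at most $n^{-4}p^{-1/2}$.

*Proof.* We take the codebooks at random and fix them at the end. W.o.p. all codewords have norm at most $\mathrm{poly}$.

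**Step 1. The prior $A$.** Let $\theta=(2n)^{-1/2}$ and $\lambda=n^3$. Let $\tau$ have density proportional to $e^{-\lambda|\tau|}$ on $|\tau|\le1/(100n)$. This density is at most $\lambda$ and is negligible at the endpoints. Let $A$ be the law of
$$\theta e^{-\tau}c_J+\mathcal N\big(0,(\kappa-\theta^2e^{-2\tau})I\big).$$
Then $y$ has the form in Lemma C.1, with
$$\rho=e^{-s-\tau},\qquad s=\tfrac12\log\big((\kappa+u^{-2})/\theta^2\big).$$
As $u$ runs from $a_{j-1}$ to $a_{j-1/2}$, the clock $s$ decreases from $s_+$ to $s_-$, and $1/(16n)\le s_+-s_-\le1/n$. Let $s_*$ be the midpoint and $M=\lceil\exp I(e^{-s_*})\rceil$.

Throughout, $\rho^2\ge1/(9n)$. So a change of $w:=n^4p^{-1/2}=n^{-48}$ in $\log\rho$ changes $I(\rho)$ by more than $3\Gamma$. For every $\tau$ we have $s_++\tau\ge s_*+w$ and $s_-+\tau\le s_*-w$. By Lemma C.1, $A$ is indistinguishable from the Gaussian at $a_{j-1}$, and $J$ can be decoded at $a_{j-1/2}$.

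**Step 2. The prior $A'$.** Round $\tau$ to a point $\bar\tau$ of a uniform grid of size $\lceil e^{n^2}\rceil$. This changes the noisy laws negligibly. Let $A'$ be the law of
$$\theta e^{-\bar\tau}c_J+\big(1/n-\theta^2e^{-2\bar\tau}\big)^{1/2}c'_{\bar\tau,J'}+\mathcal N(0,\kappa_jI),$$
with an independent codebook of size $M_{\bar\tau}$ for each $\bar\tau$.

Given $(J,\bar\tau)$, the centered observation again has the form in Lemma C.1. Its log-correlation increases by at least $1/(16n)$ over $[a_{j-1/2},a_j]$. Choose $\log M_{\bar\tau}$, up to rounding, to be the value of $I$ at the midpoint of this range. Lemma C.1(a) completes the proof of (i).

To decode at $a_j$, first recover $J$. This is possible because, averaged over the codebooks $c'$, the observation is as in Step 1. Then accept $(\bar\tau,i)$ if
$$S(z-u\theta e^{-\bar\tau}c_J,\ c'_{\bar\tau,i})\ge\log M_{\bar\tau}+\Gamma .$$
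The true pair is accepted w.o.p. Some false pair is accepted with probability at most $2e^{n^2-\Gamma/2}$. This proves (ii).

**Step 3. The velocity is almost independent of time.** Let $F_s\gamma$ be the density of $y$ under $A$, and let $v_s=\nabla\log F_s$. In these coordinates the flow is $dy/ds=-v_s(y)$. The law of $y$ given $\tau$ depends only on $s+\tau$. Integration by parts in $\tau$ therefore gives
$$\partial_sv_s=\lambda\nabla\phi_s+\nabla(b_s/F_s),\qquad\phi_s(y)=\mathbb E[\operatorname{sgn}\tau\mid y].$$
Here $b_s$ is the boundary term: the endpoint density of $\tau$ times the difference of two conditional densities. Thus
$$\mathbb E|\nabla(b_s/F_s)|\le\int(|\nabla b_s|+|b_s||v_s|)\,d\gamma$$
is negligible.

Put $a=s_*-s$. Define $\chi_s=\operatorname{sgn}\tau$ if $\tau<a$, and $\chi_s=\psi(a)$ otherwise. Here $\psi(a)=\mathbb E[\operatorname{sgn}\tau\mid\tau\ge a]$ for $a\le0$, and $\psi(a)=1$ for $a>0$. The function $\psi$ is $4\lambda$-Lipschitz. We claim that
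$$\mathbb E|\phi_s(y)-\chi_s|\le C\lambda w. \tag{3}$$

First, $\operatorname{sgn}\tau-\chi_s$ has mean zero and vanishes for $\tau<a$. For $\tau\ge a+w$, the conditional law of $y$ is close to $\gamma$. Hence $\mathbb E\big|\mathbb E[\operatorname{sgn}\tau-\chi_s\mid y]\big|\le C\lambda w$.

Secondly, by Lemma C.1(b), the statistic $\max(\log M,\max_iS(y,c_i))$ determines $\min(\tau,a)$ to within $w$, w.o.p. It then determines $\chi_s$ unless $\tau$ is within $2w$ of $0$ or of $a$. Hence $\mathbb E|\mathbb E[\chi_s\mid y]-\chi_s|\le C\lambda w$. This proves (3).

Now realize the laws of $(\tau,y)$ for all $s$ by one Ornstein–Uhlenbeck process $Y_s$, with generator $\Delta-y\cdot\nabla$. By the Markov property, $\phi_s(Y_s)$ is a bounded continuous backward martingale. By Itô's formula, its quadratic variation is $2\int|\nabla\phi_s(Y_s)|^2ds$.

Over an interval of length at most $w$, the increment of $\chi_s$ has $L^1$ norm $O(\lambda w)$. By (3), so does the increment of the martingale. The Burkholder–Davis–Gundy and Doob inequalities with exponent $4/3$ give, on such an interval,
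$$\mathbb E\int|\nabla\phi_s|\,ds\le\sqrt w\ \mathbb E\Big(\int|\nabla\phi_s|^2ds\Big)^{1/2}\le C\sqrt w\,(\lambda w)^{3/4}.$$
We sum over at most $1/w$ intervals. A flow trajectory $y_s$ has the same marginals as $Y_s$, so
$$\mathbb E\int_{s_-}^{s_+}|\partial_sv_s(y_s)|\,ds\le C\lambda^{7/4}w^{1/4}=Cn^{-27/4}. \tag{4}$$

**Step 4. The velocity vector is contracted.** Let $P_s$ be the Jacobian of the flow from $s$ to $s_+$. By (2), $\|P_s\|\le2$. Differentiating $v_s(y_s)$ along the flow gives
$$\nabla\Psi\ v_{s_-}(y_{s_-})=v_{s_+}(y_{s_+})-\int_{s_-}^{s_+}P_s\,\partial_sv_s(y_s)\,ds .$$
The first term on the right is negligible w.o.p., by (i) and Lemma C.2 applied to $\log F_{s_+}$. By (4), the second is $O(n^{-19/4})$ with probability $1-O(n^{-2})$.

On the left,
$$v_{s_-}(y)=\mathbb E\big[\rho(c_J-\rho y)/(1-\rho^2)\mid y\big].$$
W.o.p. the posterior gives negligible mass to the wrong indices, $|c_J|\ge\sqrt p/2$, and $\sin\angle(y,c_J)\ge1/2$. Projecting on $y^\perp$ then shows that $|v_{s_-}|\ge c\sqrt{p/n}$. So the least singular value is $O(n^{-17/4}p^{-1/2})$.

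Since $|v_s|\le\mathrm{poly}+|y|$, trajectories from $\{|y|\le p\}$ stay in a ball of radius $\mathrm{poly}$. On this ball $\|\nabla^2v_s\|\le\mathrm{poly}$. The second variation equation, in which every Jacobian has norm at most $2$, gives $\|\nabla^2\Psi\|\le\mathrm{poly}$.

Finally, Markov's inequality provides fixed codebooks for which (i), (ii), (4) and the two endpoint estimates hold, with adjusted constants. ∎

### C.3 Cascading the stages

We add the stages together as in superposition coding (Cover, 1972), rotating each one independently.

**Proposition C.4.** There is a finitely supported prior $\nu$ on $\mathbb R^{d_0}$, $d_0=(n+1)p$, and a number $r_0\ge1/\mathrm{poly}$ with the following property. For each $k\le n-\ell$ there are random curves $\zeta,\zeta'$ on $[a_k,a_{k+\ell}]$ such that:

(i) for every $u$, the laws of $\zeta_u$ and $\zeta'_u$ are close to $\nu_u$;

(ii) w.o.p. both curves have negligible defect for $\nu$ and start within $2^{-\ell}p$ of each other;

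(iii) with probability at least $1/2$, their distance reaches $r_0$.

*Proof.* **Step 1. Construction.** Split $\mathbb R^{d_0}$ into blocks $0,\dots,n$ of dimension $p$. Let $E_j$ be the span of blocks $0,\dots,j$, and let $O_j$ be independent Haar rotations of $E_j$. Draw $j+1$ independent component means from the mixture $A'$ of stage $j$, concatenate them, and apply $O_j$. Call the result $b_j$. For fixed rotations, let $\nu$ be the law of $b_1+\dots+b_n$, and let $\omega_j$ list the components drawn in stages $1,\dots,j$.

Let $Q^j$ be the law of $b_1+\dots+b_j$ plus an independent Gaussian, with variance $\kappa_j$ on $E_j$ and variance $\kappa_{i-1}$ on each block $i>j$. Thus $Q^n=\nu$. The Gaussian part of $Q^{j-1}$ on $E_j$ is $\mathcal N(0,\kappa_{j-1}I)$. Replacing it by the image of $A^{\otimes(j+1)}$ under $O_j$ defines $Q^{j-1/2}$. Using $A'$ instead gives $Q^j$.

Summing the TV errors in Lemma C.3(i) shows the following, for every integer or half-integer $j$. For $u\le a_j$, the laws of $(\omega_{\lfloor j\rfloor},z_u)$ under $\nu$ and $Q^j$ are close. By Lemma C.3(ii) and induction on the integer $j$, the label $\omega_j$ can be decoded under $\nu$ for $u\ge a_j$: decode $\omega_{j-1}$, subtract the known means, and decode stage $j$. These bounds are uniform in the rotations.

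**Step 2. The curves.** Start $(\omega_k,\zeta_{a_k})$ from its law under $Q^k$. In the first half of stage $j$, follow the flow of $Q^{j-1/2}(\cdot\mid\omega_{j-1})$. In the second half, follow the flow of $Q^j(\cdot\mid\omega_{j-1})$. At $a_j$, extend the label using the decoder of stage $j$. Each flow transports its own marginals exactly, and each switch adds a negligible TV error. This proves (i).

Fix $u$ in stage $j$. Let $q_\omega$ be the noisy density of the conditional prior being followed, and let $\pi_\omega$ be the probability of the label. By Step 1, $\pi_\omega q_\omega(z)$ is close to $\nu_u(z)\mathbf 1\{\omega\text{ is decoded from }z\}$. Hence $G_\omega=\log(\pi_\omega q_\omega/\nu_u)$ is negligible w.o.p. under $\pi_\omega q_\omega$.

The gradient of $G_\omega$ is $u$ times the difference of the two posterior means. By Lemma C.2 and polynomial moment bounds, it has negligible mean norm. Integrate over each half-stage, after coupling its starting point to the exact law. This shows that the defect is negligible w.o.p.

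Start $\zeta'$ with the same label and the same Gaussian residual, except that the residuals in block $0$ have correlation $(1-4^{-\ell})^{1/2}$. Let it follow the same rule. W.o.p. the initial distance lies in $[2^{-\ell},2^{-\ell}p]$, which proves (ii).

**Step 3. Doubling.** While the labels agree, the curves follow the same flow, so their distance does not decrease. Consider the event that the labels agree at the start of stage $j$, the distance is at most $r_0$, and the distance fails to double in the first half of the stage. We show that it has probability $O(n^{-2})$, with the rotations taken at random.

Work on $E_j$ in the centered coordinates of Lemma C.3(iii). Let $y$ be the starting position of $\zeta$, and let $\xi$ be the starting difference of the curves. The pair $(y,\xi)$ is independent of $O_j$. Moreover $\xi\in E_{j-1}$, whereas w.o.p. block $j$ carries at least a fraction $1/(4n)$ of $|y|^2$. The part of $\xi$ orthogonal to $y$ then has norm at least $|\xi|/(2\sqrt n)$. Given $(y,\xi)$ and $Y=O_j^\top y$, the image of this part under $O_j^\top$ is uniformly oriented in $Y^\perp$.

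The law of $Y$ is close to $\gamma$. So with probability $1-O(n^{-2})$, the singular value bound of Lemma C.3(iii) holds along the trajectories of the first two blocks of $Y$. The two corresponding left singular vectors span a plane. This plane contains a unit vector $e\perp Y$ that depends only on $Y$.

If the distance fails to double, Taylor's formula for $\Psi$, applied blockwise, gives
$$|\langle e,O_j^\top\xi\rangle|\le2n^{-4}p^{-1/2}|\xi|+\mathrm{poly}\cdot|\xi|^2\le3n^{-4}p^{-1/2}|\xi|,$$
provided $r_0$ is a small enough inverse polynomial. A coordinate of a uniform unit vector in $Y^\perp$ lies in $[-x,x]$ with probability at most $x\sqrt{d_0}$. So the last display has probability $O(n^{-3})$, as required.

It follows that, with probability $1-O(\ell n^{-2})$, within $\ell$ stages either the distance reaches $r_0$ or the labels differ at some $a_j$. In the second case, w.o.p. each label has posterior probability at least $2/3$ under $Q^j$ at its own point. The log-odds of two labels is affine with slope at most $\mathrm{poly}$. So the distance again reaches $r_0$, after decreasing $r_0$ if necessary.

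The failure probabilities sum to $o(1)$ over all $k$. We may therefore fix rotations for which (iii) holds for every $k$. ∎

### C.4 The target noise survives on the core

Let $R$, with $1\le R\le\mathrm{poly}$, bound the support of $\nu$. Consider the chain (1) with $B=1$ for the data law $\nu*\mathcal N(0,I)$, on a grid $\tan\alpha_0<\dots<\tan\alpha_K$. Start it from its exact marginal. All later marginals are then exact. Put $Y_i=Z_i\cos\alpha_i$ and $\eta_i=\alpha_{i+1}-\alpha_i$.

**Lemma C.5.** There are a constant $C_1$ and a number $r_1\ge1/\mathrm{poly}$ with the following property. Suppose that $K\le e^{\ell/2}$, $\sin\alpha_0\le1/2$, $\sin\alpha_K\ge3/4$, and $\eta_i\le n^{-C_1}$ for all $i$. Then two runs that share $Y_0$ and are otherwise independent satisfy
$$\mathbb P(|Y_K-Y'_K|\ge r_1)\ge r_1 .$$

*Proof.* We have $Y_i\sim\nu_{\sin\alpha_i}$. Rotating the two Gaussian summands of $Y_i$ gives the forward and backward transitions
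$$Y_{i+1}=\cos\eta_i\,Y_i+\sin\eta_i\,(\cos\alpha_i\,b+g), \tag{5}$$
$$Y_i=\cos\eta_i\,Y_{i+1}-\sin\eta_i\,(\cos\alpha_{i+1}\,b+g). \tag{6}$$
In each line, $b$ is drawn from the $\nu$-posterior given the point on the right side, and $g\sim\gamma$ is independent. We will couple two backward runs from distinct points so that they meet.

**Step 1. Choosing two points.** Let $W(a)$ be the sum of $\eta_i^2$ over the steps with $\sin\alpha_{i+1}\le a$. Then $c/K\le W(a_0)\le W(a_n)\le2n^{-C_1}$. Among $\ell$ consecutive windows of $\ell$ stages each, one therefore has $W(a_{k+\ell})\le eW(a_k)$. Write $W=W(a_k)$, and let $i_0$ be the last index with $\sin\alpha_{i_0}\le a_k$.

Let $r\le r_0$ be an inverse polynomial, to be chosen before $C_1$. Up to their defects, the curves of Proposition C.4 have speed at most $R$. So with probability at least $1/3$, their distance stays in $[r/2,r]$ on some interval of length $r/(5R)$. A fixed set of $O(R/r)$ grid times meets every such interval.

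We obtain an index $i_*$, a coupling $(Y_{i_*},Y'_{i_*})$ with exact marginals, and an event $\mathcal E$ of probability at least $cr/R$. On $\mathcal E$, both points have norm at most $\mathrm{poly}$, and their distance is in $[r/2,r]$. By (2), we may also require on $\mathcal E$ that the exact flow brings them within $2^{-\ell}\mathrm{poly}$ of each other at index $i_0$. In Steps 2 and 3 we condition on two such points.

**Step 2. From $i_*$ back to $i_0$.** In (6), use the same $g$ for both runs and couple $b,b'$ maximally. Then
$$\mathbb E\big[|b-b'|^2\mid Y_{i+1},Y'_{i+1}\big]\le4R^3|Y_{i+1}-Y'_{i+1}|. \tag{7}$$
The conditional mean in (6) is a map $T_i(Y_{i+1})$. It is 1-Lipschitz, and $\|\nabla^2T_i\|\le8R^3\eta_i$. At points of norm $\mathrm{poly}$, it differs from the exact backward flow by at most $\mathrm{poly}\cdot\eta_i^2$.

Let $y_i,y'_i$ be the orbits of the two points under these maps. Then
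$$|y_i-y'_i|\le r,\qquad|y_{i_0}-y'_{i_0}|\le\mathrm{poly}\cdot(2^{-\ell}+W).$$
The deviations $e_i=Y_i-y_i$ and $e'_i=Y'_i-y'_i$ have $L^2$ norm at most $\mathrm{poly}\cdot\sqrt W$, because the maps are 1-Lipschitz and the noise is centered.

Put $x_i=\|e_i-e'_i\|_{L^2}$. The bound on $\nabla^2T_i$ gives
$$|T_i(y+e')-T_i(y)-T_i(y'+e')+T_i(y')|\le8R^3\eta_i\,|y-y'|\,|e'| .$$
Together with (7), this yields
$$x_i^2\le\big(x_{i+1}+\mathrm{poly}\cdot\eta_ir\sqrt W\big)^2+\mathrm{poly}\cdot\eta_i^2(r+\sqrt W).$$
Summing from $x_{i_*}=0$,
$$\mathbb E|Y_{i_0}-Y'_{i_0}|\le\mathrm{poly}\cdot\Big(2^{-\ell}+\sqrt{W(r+\sqrt W)}\Big). \tag{8}$$

**Step 3. From $i_0$ back to $0$.** Continue to couple $b,b'$ maximally. Generate the Gaussian terms by Brownian motions that run for time $\sin^2\eta_i$ and are coupled by reflection until they meet (Lindvall & Rogers, 1986).

From distance $x$, two such motions have not met by time $s$ with probability $G_s(x)=\operatorname{erf}(x/\sqrt{8s})$. This function is increasing, concave and $s^{-1/2}$-Lipschitz, and $G_0(x)=\mathbf 1\{x>0\}$.

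Let $\Delta_i=|Y_i-Y'_i|$ and $S_i=\sum_{j<i}\sin^2\eta_j$. By (7), the distance before the Gaussian term is added has conditional mean at most
$$(\Delta_{i+1}^2+4R^3\eta_i^2\Delta_{i+1})^{1/2}\le\Delta_{i+1}+2R^3\eta_i^2 .$$
The Markov property and Jensen's inequality give
$$\mathbb EG_{S_i}(\Delta_i)\le\mathbb EG_{S_{i+1}}(\Delta_{i+1})+2R^3\eta_i^2/\sqrt{S_{i+1}} .$$
The error terms sum to $O(R^3\sqrt W)$. Using (8) and $W\ge c/K$,
$$\mathbb P(Y_0\ne Y'_0)\le\mathrm{poly}\cdot\big(2^{-\ell}\sqrt K+\sqrt r+W^{1/4}\big).$$
This polynomial depends on neither $r$ nor $C_1$. We choose $r$, and then $C_1$, to make the bound at most $1/2$.

**Step 4. Conclusion.** Off $\mathcal E$, couple the backward runs arbitrarily. Each run has the law of the chain. With probability at least $cr/R$, they share $Y_0$ and are at least $r/2$ apart at $i_*$. Hence $V_i=\mathbb E|Y_i-\mathbb E[Y_i\mid Y_0]|^2$ satisfies $V_{i_*}\ge cr^3/R$.

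For two forward runs that are independent given $Y_0$, we have $\mathbb E|Y_i-Y'_i|^2=2V_i$. By (5) and monotonicity of the posterior mean,
$$V_{i+1}\ge V_i\cos^2\eta_i+d_0\sin^2\eta_i .$$
So $V_K\ge\min(V_{i_*},d_0)\ge1/\mathrm{poly}$. Fourth moments are at most $\mathrm{poly}$, and the Paley–Zygmund inequality finishes the proof. ∎

### C.5 The hard distribution

Take $n=\lceil(4\log N)^2\rceil$. Then $dU\le N\le e^{\ell/2}$, so fixed powers of $d$, $U$ and $N$ preserve negligibility. By choosing $C_0$ large, we may assume that $d$ and $L$ exceed any required fixed power of $n$. Set
$$q=\lceil n/r_1\rceil,\qquad\Lambda=n^3\sqrt{qd_0}/r_1,\qquad D=\lfloor d/n\rfloor,\qquad\sigma=4\delta\sqrt n .$$

**Step 1. Construction.** Let $X=\Lambda b+\sqrt{\Lambda^2-1/n}\,g$, where $b\sim\nu^{\otimes q}$ and $g\sim\gamma$. W.o.p. $|X|\le\Lambda q(R+d_0)$. In that case let $\omega$ be the unit lattice cube containing $X$, and otherwise let $\omega$ be a dummy label. There are at most $e^{D/n}$ labels.

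Give each label its own codebook of $\lceil e^{D/n}\rceil$ Gaussian vectors $c_{\omega,i}\in\mathbb R^D$. By a union bound and Lemma C.1(a), we can fix these so that:

- every codeword has squared norm $D(1+O(n^{-1/2}))$;
- distinct codewords have inner product $O(D/\sqrt n)$;
- for correlation $\rho\le1/n$, a noisy random codeword of label $\omega$ is close in law to $\gamma$, on average over $\omega$.

With independent standard Gaussians $g_1,g_2,g_3$ and a uniform index $J$, let $\tilde\mu$ be the law of
$$\big(x^{\rm core},x^{\rm code},x^{\rm pad}\big)=\big(\sigma X+4\delta g_1,\ \ \sigma c_{\omega,J}+4\delta g_2,\ \ g_3/2\big).$$
The padding fills the remaining $d'\ge d(1-2/n)$ coordinates. The core consists of $q$ independent samples from $\nu*\mathcal N(0,I)$, scaled by $\sigma\Lambda$.

W.o.p. the whole vector lies in the ball of radius $\sqrt d$, and $|x^{\rm code}|\ge3\delta\sqrt d$. Let $\mu$ be $\tilde\mu$ conditioned on this ball. Let $u_{k_1}$ and $u_{k_2}$ be the first grid points that are at least $1/(4\sigma\Lambda)$ and $1/(n\sigma)$, respectively.

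**Step 2. The batch has no effect after $k_1$.** Fix a grid time $u\ge u_{k_1}$, and let $w(x)=\gamma(z-ux)/\mu_u(z)$. Since $\mu\le2\tilde\mu$, the value $\log w(x^1)+\log2$ is at least the sum of two log-likelihood ratios under $\tilde\mu$: one for the padding and one for the other blocks. The latter is at least $-n^2$ w.o.p., by Markov's inequality. As in Lemma C.1, the former is w.o.p. at least
$$\tfrac{d'}2\log(1+u^2/4)-n^2\sqrt d .$$

Put $L_0=128\sqrt n\,\Lambda\le L$ and $y=(L_0\delta)^{-2}\le N^2$. Then $u^2/4\ge16y$, and
$$\tfrac{d'}2\log(1+16y)-\log B\ge\tfrac d2\Big[(1-\tfrac2n)\log(1+16y)-\log(1+y)\Big]\ge\tfrac d2\min(1,y)\ge5n^2\sqrt d .$$
Thus $w(x^1)\ge Be^{2n^2}$ w.o.p. Each of the other weights has mean one. So for $B\ge2$, the function
$$G(x)=\log\Big(w(x)\Big/\sum_{i\ge2}w(x^i)\Big)$$
satisfies $G(x^1)\ge n^2$ w.o.p.

Condition on $z$ and on the other samples, and let $\bar x$ be their weighted mean. Then
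$$\hat m_u=x^1+\frac{\bar x-x^1}{1+e^{G(x^1)}} .$$
Multiply the last term by cutoffs of unit width in $G$ and in $|x|$, equal to one on $\{G\ge n^2,\ |x|\le\sqrt d\}$. This gives a map $\psi$ such that w.o.p. $\hat m_u=x^1+\psi(x^1)$, and both the supremum and the Lipschitz constant of $\psi$ are negligible.

On average, the conditional law of $x^1$ is close to the $\tilde\mu$-posterior. That posterior is a mixture of Gaussians with covariance $((4\delta)^{-2}+u^2)^{-1}I\succeq I/(2U^2)$. By the change of variables formula, $\mathrm{id}+\psi$ moves each such Gaussian by a negligible amount in TV.

Summing over the steps, two path laws are close: the plug-in chain for $\mu$ started from $\mu_{u_{k_1}}$, and the $B=1$ chain for $\tilde\mu$ started from $\tilde\mu_{u_{k_1}}$. For $B=1$ this is immediate. The second chain has exact marginals. In Steps 3 and 4, $Z$ and $Z'$ are two runs of it that are independent given their common start.

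**Step 3. The cores separate.** For $u\le1/(n\sigma)$, the law of $(x^{\rm core},z_u)$ is close to one in which $z_u^{\rm code}$ is independent of everything else. So up to index $k_2$, and up to negligible TV error, the core evolves autonomously as $q$ independent chains from Section C.4, with $\tan\alpha=\sigma\Lambda u$.

The hypotheses of Lemma C.5 hold, since the angle steps are at most $\sigma\Lambda d^{-3}$. With probability at least $1-2e^{-n}$, the runs separate by $r_1$ in at least one of the $q$ copies. In that case
$$|Z^{\rm core}_{k_2}-Z'^{\,\rm core}_{k_2}|/u_{k_2}\ge\sigma\Lambda r_1=n^3\sigma\sqrt{qd_0}.$$

**Step 4. The codewords differ.** Since $Z_N\sim\tilde\mu_U$, we may attach latent variables $(X,\omega,J)$ to it with their correct joint law. Do the same for $Z'_N$. Each increment of $Z_k/u_k$ is $u_{k+1}^{-1}-u_k^{-1}$ times a standard Gaussian vector. Minkowski's inequality gives
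$$\|Z^{\rm core}_{k_2}/u_{k_2}-\sigma X\|_{L^2}\le2n\sigma\sqrt{qd_0}.$$
By Chebyshev's inequality and Step 3, $|X-X'|>\sqrt{qd_0}$ with probability $1-O(n^{-2})$. The two runs then have different labels, outside the negligible dummy event.

The vector $Z_N^{\rm code}/U$ differs from $\sigma c_{\omega,J}$ by $O(\sigma\sqrt{D/n})$ in $L^2$. Distinct codewords are almost orthogonal, so
$$\mathbb E\big|\mathbb E[Z_N^{\rm code}/U\mid Z_{k_1}]\big|^2=U^{-2}\,\mathbb E\langle Z_N^{\rm code},Z_N'^{\,\rm code}\rangle\le C\sigma^2D/\sqrt n\le C'\delta^2d/\sqrt n .$$

**Step 5. Conclusion.** By Step 2, and because fourth moments are at most $N^C$, the same bound holds for the plug-in chain started from $\mu_{u_{k_1}}$. By Lemma A.1, using the actual law of $Z_{k_1}$ costs a factor of at most $2$. The Markov property and Jensen's inequality now give
$$\mathbb E|f_0(\varepsilon)^{\rm code}|^2\le C\delta^2d/\sqrt n .$$
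Thus $|f_0(\varepsilon)^{\rm code}|\le\delta\sqrt d$ with probability at least $1-C/\sqrt n$. Under $\mu$, we have $|x_0^{\rm code}|\ge3\delta\sqrt d$ w.o.p. In every coupling, therefore, $|f_0(\varepsilon)-x_0|\ge2\delta\sqrt d$ with probability at least $1-C/\log N$. ∎

## D Limitations and Future Work

- **Worst-case data.** The hard distribution has exponentially many components, and the constant $C_0$ is large. The theorem does not conflict with the gains measured on images by Lin et al. (2025).
- **Scope of the threshold.** Theorem 3.3 concerns population solutions, the squared loss and fine grids. It does not cover coarse grids or robust losses. At constant accuracy, a polylogarithmic gap remains in $\log B$.
- **Other targets.** Theorems 3.1 and 3.2 cover all targets that are unbiased for every distribution, whereas Theorem 3.3(b) is proved for the plug-in target only. Theorem 3.2 gives only a necessary batch size. Learned velocities, as used in self-distillation, fall outside both classes.
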